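\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\xcPSD}{\operatorname{xc}_{\mathrm{PSD}}}
\newcommand{\sosc}{\operatorname{sosdim}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}

\begin{document}
\title[Facet counts with low-rank vertex factors]
{Facet counts for semidefinite lifts\\ with low-rank vertex factors}
\author{Claude}
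\date{Autonomous unpublished manuscript}
\begin{abstract}
Suppose every facet slack of a polytope is a sum of squares from one
$r$-dimensional space of functions on the vertices. Bhardwaj recently showed
that the polytope then has fewer than $3^r$ vertices. We ask how many facets it
can have, and prove that the answer is $2^{r^{2-o(1)}}$. Consequently, polarity
can raise the SOS dimension from $r$ to $r^{2-o(1)}$, and the exponent two is
optimal.

More generally, among polytopes of dimension at most $d$ with a size-$r$
positive semidefinite slack factorization whose vertex factors have rank at most
$k$, the largest number of facets has logarithm $r\min\{kd,r\}$, up to a factor
subpolynomial in the minimum. For $kd\le r^{c/\log\log r}$ the logarithm is
$\Theta(rkd)$. The construction uses a convex chain whose edge certificates have
almost the same Gram matrix outside a bounded number of coordinates. Many copies
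of it share coordinates along the induced matchings of a Ruzsa--Szemer\'edi graph.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Sums of squares from a single $r$-dimensional function space can certify all the
facets of a polytope with $2^{r^{2-o(1)}}$ facets. Up to the $o(1)$, this is as
many as any semidefinite lift of size $r$ can produce. The same polytope must
have fewer than $3^r$ vertices \cite{Bhardwaj}. Thus rank-one vertex factors
severely limit the number of vertices and hardly limit the number of facets.
We derive this from one theorem, which describes how the facet count depends on
the size of the factorization, the ranks of the vertex factors, and the dimension.

Let $P$ have facet slacks $\ell_i$ and vertices $v$. A positive semidefinite
(PSD) slack factorization of size $r$ is an identity $\ell_i(v)=\tr(A_iB_v)$
with real PSD matrices of order $r$. The least such $r$ is the size $\xcPSD(P)$
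of a smallest semidefinite lift \cite{GPT}. Following Bhardwaj \cite{Bhardwaj},
let $r_k(P)$ be the least size subject to $\rank B_v\le k$ for all $v$. The
number $\sosc(P)=r_1(P)$ is the \emph{SOS dimension}: the least dimension of a
space of functions on the vertices whose sums of squares include all the $\ell_i$.

The main theorem of \cite{Bhardwaj} allows at most $3^{rk}$ vertices when
$r_k(P)\le r$. For linear lifts and unrestricted semidefinite lifts, polarity
makes counting facets the same problem as counting vertices. A rank restriction
on one side breaks this symmetry and raises a separate question:
\emph{how many facets can a polytope with $r_k(P)\le r$ have?}
Let $\Phi(r,k,d)$ be the maximum over polytopes of dimension at most $d$.
Logarithms are to base two.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,r_0>0$ with the following property.
Let $r\ge r_0$, $k\ge1$, $d\ge2$, and put $\mu=\min\{kd,r\}$. Then
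\begin{equation}\label{eq:main}
 r\mu\,2^{-C\sqrt{\log\mu}}\le\log\Phi(r,k,d)\le r\mu\log3.
\end{equation}
If $kd\le r^{c/\log\log r}$, then moreover $\log\Phi(r,k,d)\ge c\,rkd$.
\end{theorem}

The upper bound is a short deduction from \cite{Bhardwaj}. Our contribution is
the pair of lower bounds. They show that dimension and vertex-factor rank are
interchangeable for this problem: up to the stated losses, only their product
matters.

\subsection{Consequences}
Taking $k=1$ and $d=r$ gives polytopes $P_r$ with $2^{r^{2-o(1)}}$ facets and
\[
 \sosc(P_r)\le r,\qquad \sosc(P_r^\circ)=r^{2-o(1)}.
\]
The gap between a polytope and its polar is never more than quadratic.
Moreover, in every certifying space of dimension $r^{1+o(1)}$, almost every
facet slack of $P_r$ needs $r^{1-o(1)}$ squares. These statements are
Corollary~\ref{cor:polar}.

Taking $d=2$, where facets and vertices are equally numerous, shows that the
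exponent $rk$ in Bhardwaj's bound has the right order for
$k\le\frac12r^{c/\log\log r}$, and is right up to a factor $k^{o(1)}$ for all
$k\le r$. Corollary~\ref{cor:polygon} gives $N$-gons on which rank $k$ saves a
factor $k^{1-o(1)}$ in size, simultaneously for all $k$ up to about
$\sqrt{\log N}$. As a by-product, no bound $\xcPSD(P)=\Omega(\log N)$ holds for
all polytopes, or all polygons, with $N$ vertices. This was asked in
\cite[Section 5]{FSE} and in \cite[P2 and P4]{Bhardwaj}.

\subsection{Proof method and relation to prior work}
Glue $m$ copies of a polygon at one vertex, in independent planes. The vertex
counts add, while a facet is obtained by choosing an edge in each copy, away
from the common vertex. We want $m$ close to $r$ and about $2^r$ edges in each
copy. By the vertex bound, each copy then occupies most of the available
coordinates, so the copies must overlap heavily. A single PSD matrix must still
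restrict to an independently chosen edge certificate on each of them.

The first ingredient places each copy on an induced matching of a graph on the
coordinates. The matrix entries on different matchings can be varied
independently, but positivity permits only small variations. The second
ingredient, which takes most of the work, is a polygon for which small variations
suffice. It has more than $2^h$ edges, certified by $O(h)$ functions. Outside a
bounded number of rows and columns, the Gram matrices of the certificates are
arbitrarily close to the identity.

A linear lift of size $r$ gives at most $2^r$ faces of all dimensions
\cite{Goemans}. Fawzi--Safey El Din \cite{FSE} prove the bound $2^{r^2}$ for
semidefinite lifts. They show that its exponent has the right order for the
degree of the algebraic boundary of the polar of a spectrahedron, and leave the
polytope case open. The closest construction with rank-one vertex factors is
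that of Fawzi--Saunderson--Parrilo \cite{FSP}. They certify the
$2d$-dimensional trigonometric cyclic polytope on $N$ vertices, for $d\mid N$,
with $3d\log(N/d)$ characters. Its number of facets is still only exponential in
that quantity. We know of no earlier family with a superexponential facet count.
For sharing between copies in linear lifts, see Liu \cite{Liu}.

The graphs we use are due to Ruzsa--Szemer\'edi \cite{RS}, building on Behrend
\cite{Behrend}, and to Fischer et al.\ \cite{FLNRRS}. Using induced matchings to
avoid interference is an established idea. It appears in the shared channels of
Birk--Linial--Meshulam \cite{BLM}, see also \cite{AMS}, and in lower bounds for
the subrank of matrix multiplication; see \cite{KMZ} for that problem. Our
self-similar polygon is in the spirit of the large shadows of deformed products
\cite{AZ}. Splitting its vertices into a bounded number of well-separated
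classes resembles a step of Kwan--Sauermann--Zhao \cite{KSZ}.

\subsection{Organization}
Section~\ref{sec:prelim} proves the upper bound. Section~\ref{sec:count} reduces
the lower bounds to a statement about one convex chain, which is proved in
Section~\ref{sec:chain}. Section~\ref{sec:applications} derives the consequences,
and Section~\ref{sec:open} lists what remains open.

\section{Factorizations and the upper bound}\label{sec:prelim}
Positive scalings of slack rows and columns change neither the size of a
factorization nor the ranks of its factors. Up to such scalings, transposing a
factorization of $P$ gives one of $P^\circ$, the polar about an interior point.
We use the following weakened form of \cite[Theorem 1.1]{Bhardwaj}.

\begin{lemma}\label{lem:count}
In a size-$r$ PSD slack factorization of a polytope, at most $3^{rk}$ vertices
have factors of rank at most $k$. By polarity, the same holds for facets.
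\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
There are $N\le3^{rk}$ vertices. Each facet is affinely spanned by $\dim P\le d$
of them, so there are at most $N^d\le3^{rkd}$ facets. All facet factors have rank
at most $r$, so there are also at most $3^{r^2}$ facets.
\end{proof}

\section{Proof of the facet count}\label{sec:count}
We first isolate the kind of certificate that can be shared. We then share it
along induced matchings and choose the parameters.

\subsection{Nearly uniform certificates}
A \emph{convex chain} is a finite sequence $V$ of points $(t,f)\in\R^2$ in which
both the abscissae and the slopes between consecutive points strictly increase.
Its \emph{edges} join consecutive points. The \emph{slack} of an edge $e$ is the
function $\ell_e=f-\theta_et+\kappa_e$ that vanishes at its endpoints.

An \emph{$(s,n,\delta)$-certificate} for $V$ consists of a space $\Psi$ of
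functions on $V$, with $\dim\Psi\le s$, and functions $g_1,\ldots,g_n$ on $V$,
such that every edge slack can be written on $V$ as
\begin{equation}\label{eq:cert}
 \sum_{\nu=1}^n(1+\delta_\nu)(g_\nu-\psi_\nu)^2+\sigma.
\end{equation}
Here $|\delta_\nu|\le\delta$, $\psi_\nu\in\Psi$, and $\sigma$ is a sum of squares
from $\Psi$. These three items may depend on the edge, whereas $\Psi$ and the
$g_\nu$ may not. Appending zero functions increases $n$ at will.

\begin{theorem}\label{thm:chain}
There is an absolute integer constant $s\ge1$ such that, for every integer
$h\ge2$ and every $\delta>0$, some convex chain with $2^{h+2}-3$ edges has an
$(s,sh,\delta)$-certificate.
\end{theorem}

We prove this in Section~\ref{sec:chain} and assume it for the rest of the
present section.

\subsection{Sharing along induced matchings}
A matching in a graph is \emph{induced} if no other edge joins two of its nodes.
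An \emph{$(R,q,n)$-graph} has $R$ nodes, and its edge set is a disjoint union of
$q$ induced matchings of size at least $n$. We recall the constructions of
\cite{RS} and \cite{FLNRRS} in the form we need.

\begin{lemma}\label{lem:rs}
There are absolute constants $c_1,C_1>0$ such that $(R,q,n)$-graphs exist with
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $n\ge R\,2^{-C_1\sqrt{\log 2q}}$, whenever $R\ge5q$;
\item $n\ge R/16$, whenever $R$ is sufficiently large and $q\le R^{c_1/\log\log R}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), Behrend \cite{Behrend} gives a set $A\subseteq[q]$ of size
$q\,2^{-O(\sqrt{\log2q})}$ with no nontrivial three-term progression. Take a
bipartite graph with parts $[2q]$ and $[3q]$, whose matching $a\in[q]$ consists
of the edges $(a+b,a+2b)$, $b\in A$. If $b,b'\in A$ and $(a+b,a+2b')$ is an edge,
then $2b'-b\in A$, so $b=b'$. Thus the matchings are induced. Use
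$\lfloor R/(5q)\rfloor$ disjoint copies and add isolated nodes.

For (ii), let $p$ be even. The Gilbert--Varshamov bound gives $2^{\Omega(p)}$
words in $[4]^p$ that pairwise agree in at most $p/2$ positions. View them as
$p$-subsets $I\subseteq[4p]$. Both parts of the graph are $\mathbb Z_{2p}^{4p}$,
and matching $I$ joins $x$ to $x+\mathbf 1_I$ whenever $\sum_{i\in I}x_i$ has
residue in $[0,p/2)$. Its right endpoints have residues in $[p,3p/2)$. An edge of
another matching leads from one of its left endpoints to a residue in $[0,p)$.
So the matching is induced, and its size is one eighth of the number of nodes.
Choose $p$ maximal with $2(2p)^{4p}\le R$, so that $p=\Omega(\log R/\log\log R)$.
Keep $q$ matchings, and cover at least $R/2$ nodes by disjoint copies.
\end{proof}

\begin{proposition}\label{prop:share}
For a convex chain $V$ with $E$ edges and an integer $m\ge1$, there is a
$2m$-dimensional polytope $P(V,m)$ with at least $E^m$ facets and the following
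property. If $V$ has an $(s,kn,1/(km))$-certificate and an $(R,km,n)$-graph
exists, then
\[
 r_k\bigl(P(V,m)\bigr)\le R+(ks+2)m+1.
\]
\end{proposition}
\begin{proof}
\emph{The polytope.}
Let $\mathcal K\subseteq\R^m\times\R^m\times\R$ be the cone generated by
\[
 v_\infty=(0,0,1),\qquad
 v_{a,p}=(\mathbf e_a,t\mathbf e_a,f)\quad\bigl(a\in[m],\ p=(t,f)\in V\bigr).
\]
It is pointed and full-dimensional. Let $P(V,m)$ be a compact base of it. If
$t_-<t_+$ are the extreme abscissae of $V$, then $\mathcal K$ consists of the
points $(u,t,f)$ satisfying
\begin{gather}
 t_-u_a\le t_a\le t_+u_a\qquad(a\in[m]),\label{eq:side}\\
 f+\sum_{a}(\kappa_{e_a}u_a-\theta_{e_a}t_a)\ge0
 \qquad(e_1,\ldots,e_m\text{ edges of }V).\label{eq:tuple}
\end{gather}
Indeed, the left side of \eqref{eq:tuple} equals $\ell_{e_a}(p)$ at $v_{a,p}$ and
$1$ at $v_\infty$, so the inequalities are valid. Conversely, by \eqref{eq:side}
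each $(u_a,t_a)$ is matched by a nonnegative combination of the two generators at
the ends of some edge $e_a$ of copy $a$. After subtracting these combinations,
\eqref{eq:tuple} says that a nonnegative multiple of $v_\infty$ remains.

Each inequality \eqref{eq:tuple} is tight at exactly $2m$ generators, and these
are linearly independent. This gives $E^m$ distinct facets. It remains to factor
the values of \eqref{eq:side} and \eqref{eq:tuple} at the generators.

\emph{The vertex factors.}
Index the matchings by $(a,b)\in[m]\times[k]$ and the certificate functions as
$g_{b\nu}$, with $b\in[k]$ and $\nu\in[n]$. Let $\iota_{ab\nu}\in\R^R$ be the
indicator vector of the two ends of the $\nu$th edge of matching $(a,b)$. Let
$\boldsymbol\psi:V\to\R^s$ have coordinates spanning $\Psi$. We work in
\[
 \R^R\oplus(\R^s)^{[m]\times[k]}\oplus(\R^2)^{[m]}\oplus\R,
 \qquad\text{with coordinates }\bigl(y,(\pi_{ab}),(\rho_a),\omega\bigr).
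\]
The factor of $v_{a,p}$ is $\sum_{b=1}^kz_bz_b^{\mathsf T}$, where $z_b$ has
\[
 y=\sum_\nu g_{b\nu}(p)\,\iota_{ab\nu},\qquad \pi_{ab}=\boldsymbol\psi(p).
\]
In addition $z_1$ has $\rho_a=(\sqrt{t-t_-},\sqrt{t_+-t})$. All other coordinates
vanish. The factor of $v_\infty$ is the projector onto the coordinate $\omega$.
Every one of these factors has rank at most $k$.

\emph{The facet factors.}
Each inequality in \eqref{eq:side} is represented by the square of a coordinate
of $\rho_a$. Now fix $e_1,\ldots,e_m$, and let $\delta_{ab\nu}$, $\psi_{ab\nu}$,
$\sigma_a$ be the data in \eqref{eq:cert} for $e_a$. Through $\boldsymbol\psi$,
regard $\psi_{ab\nu}$ as a linear form and $\sigma_a$ as a PSD quadratic form on
$\R^s$. Let $W$ be the symmetric $R\times R$ matrix with entry $\delta_{ab\nu}$
on the $\nu$th edge of matching $(a,b)$ and zeros elsewhere. A node meets at most
$km$ edges, so $G=\frac12(I+W)$ is diagonally dominant and hence PSD. Since the
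matchings are induced,
\begin{equation}\label{eq:orth}
 \iota_{ab\nu}^{\mathsf T}G\,\iota_{ab\nu}=1+\delta_{ab\nu},\qquad
 \iota_{ab\nu}^{\mathsf T}G\,\iota_{ab\nu'}=0\quad(\nu\ne\nu').
\end{equation}
The facet factor is the PSD quadratic form
\[
 \tilde y^{\mathsf T}G\tilde y+\sum_a\sigma_a(\pi_{a1})+\omega^2,\qquad
 \tilde y=y-\sum_{a,b,\nu}\psi_{ab\nu}(\pi_{ab})\,\iota_{ab\nu}.
\]
At the vector $z_b$ of $v_{a,p}$ we have
$\tilde y=\sum_\nu(g_{b\nu}(p)-\psi_{ab\nu}(p))\iota_{ab\nu}$. By
\eqref{eq:orth}, summing the form over $b$ gives exactly the expression
\eqref{eq:cert} for $\ell_{e_a}(p)$. The value at $v_\infty$ is one.
\end{proof}

\begin{remark}
When all $\delta_\nu$ vanish, copies can share coordinates without any graph.
This already gives a quick superexponential example. For a facet
$S\subset[n]$ of the permutahedron $\Pi_n$, put
$e_{ij}=\mathbf 1_S(i)-\mathbf 1_S(j)$. Its slack at a permutation $\pi$ counts
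the pairs $i\in S$, $j\notin S$ with $\pi(i)>\pi(j)$, and so equals
\[
 \tfrac14\sum_{i<j}\bigl(|e_{ij}|+\sgn(\pi(i)-\pi(j))\,e_{ij}\bigr)^2.
\]
On the facets of the power $\Pi_n^m$, the $\binom n2$ functions $|e_{ij}|$ can be
common to all copies, and the $e_{ij}$ span $n-1$ dimensions per copy. Hence
$(\Pi_n^m)^\circ$ has $(n!)^m$ facets and SOS dimension at most
$r=m(n-1)+\binom n2$. For $m=n$ this gives $2^{\Omega(r\log r)}$ facets.
\end{remark}

\subsection{Choosing the parameters}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take $s$ from Theorem~\ref{thm:chain}, let $r$ be large, and put
\[
 B=\frac r{20s},\quad k'=\min\{k,\lfloor B\rfloor\},\quad
 m=\min\{\lfloor d/2\rfloor,\lfloor B/k'\rfloor\},\quad q=k'm,\quad
 R=\lfloor r/2\rfloor.
\]
Then $q\le B$, $2q\le\mu$, $R\ge5q$, and $q\ge\min\{kd/3,B/2\}\ge\mu/(40s)$.
Choose an $(R,q,n)$-graph from Lemma~\ref{lem:rs}(i). Here $n\to\infty$ as
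$r\to\infty$, uniformly in $k$ and $d$, so $h=\lfloor k'n/s\rfloor\ge2$.
Theorem~\ref{thm:chain} supplies a chain $V$ with at least $2^h$ edges and an
$(s,k'n,1/q)$-certificate. By Proposition~\ref{prop:share}, the polytope $P(V,m)$
has dimension at most $d$ and
\[
 r_k\bigl(P(V,m)\bigr)\le R+3sq+1\le r.
\]
Therefore
\[
 \log\Phi(r,k,d)\ge hm\ge\frac{qn}{2s}\ge\frac{\mu n}{80s^2}.
\]
This proves \eqref{eq:main}; constant factors are absorbed into $C$ because
$\mu\ge2$. If $kd\le r^{c/\log\log r}$ with $c$ small enough, use
Lemma~\ref{lem:rs}(ii) instead.
\end{proof}

\section{Nearly uniform certificates for a convex chain}\label{sec:chain}
We now prove Theorem~\ref{thm:chain}. The points of the chain are sign words $x$
of varying lengths, and each edge has a digit sequence $c$. To first order its
slack is a weighted distance $\frac12\sum_lw_l(x_l-c_l)^2$, whose weights do not
depend on the edge. We turn this approximation into an exact identity
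\[
 \ell=\sum_lH_l+K+D.
\]
The terms $H_l$ are the weighted squares, modified to respect the endpoints of
the edge. The small correction $K$ removes all remaining dependence on the signs.
The remainder $D$ depends only on the length of the word.

Throughout, $h$ is fixed and $\eps\downarrow0$. Asymptotic estimates may depend on
$h$, but counts of functions written as $O(h)$ have absolute constants. The
bracket $[\,\cdot\,]$ around a statement denotes its indicator.

\subsection{The chain}
Put
\[
 \alpha=\eps^{19},\qquad T=\frac3{4\alpha},\qquad
 w_l=(\alpha\eps)^l=\eps^{20l},\qquad \omega_l=Tw_l,
\]
and define two points and two affine maps by
\[
 p_\pm=(\pm T,2T),\qquad S_\pm(t,f)=(\pm1+\alpha t,\ \pm\alpha t+\alpha\eps f).
\]
Let $V_0=(p_-,p_+)$ and $V_{n+1}=(p_-,\,S_-V_n,\,S_+V_n,\,p_+)$. The chain
$S_+V_n$ runs from $(\frac14,-\frac34+\frac32\eps)$ to
$(\frac74,\frac34+\frac32\eps)$, and $S_-V_n$ is its mirror image. The three
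\emph{connecting edges} of $V_{n+1}$ thus have slopes $-\vartheta,0,\vartheta$,
where $\vartheta=2+o(1)$ does not depend on $n$. The map $S_\pm$ changes a slope
$\theta$ to $\pm1+\eps\theta$. By induction, $V_n$ is a convex chain for small
$\eps$, with slopes in $[-\vartheta,\vartheta]$ and coordinates $O(T)$. We take
$V=V_h$, which has $2^{h+2}-3$ edges.

A sign word $x=(x_0,\ldots,x_j)$ of \emph{depth} $j\le h$ labels the point
$S_{x_0}\cdots S_{x_{j-1}}p_{x_j}$ of $V$. The indices $0\le l\le h$ are called
\emph{levels}, and we set $x_l=0$ for $l>j$. With
\[
 u_l(x)=\sum_{l'>l}\alpha^{l'-l}x_{l'},\qquad Q(x)=\sum_lw_lx_lu_l(x),
\]
the coordinates of this point are
\begin{equation}\label{eq:coords}
 t=\sum_l\alpha^lx_l+(T-1)\alpha^jx_j,\qquad
 f=Q(x)+(T-1)x_j\sum_{l<j}w_l\alpha^{j-l}x_l+2\omega_j.
\end{equation}

Every edge is the image under some $S_{c_0}\cdots S_{c_{i-1}}$ of a connecting
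edge, with $i<h$, or of the edge of $V_0$, with $i=h$. Let
$c_i\in\{0,\pm\vartheta\}$ be the slope of that preimage. For $n\le i$, let
$\ell_n=f-\theta_nt+\kappa_n$ be the slack of the edge obtained by omitting the
first $n$ maps, so that $\ell=\ell_0$ is the slack to be represented. For $n<i$,
\[
 \theta_n=c_n+\eps\theta_{n+1},\qquad
 \kappa_n=c_n\theta_n+\alpha\eps\kappa_{n+1},\qquad
 \ell_n\circ S_{c_n}=\alpha\eps\,\ell_{n+1}.
\]
Consequently,
\begin{equation}\label{eq:rescale}
 \ell(x)=w_n\,\ell_n(x_n,\ldots,x_j)
 \qquad\text{if $n\le\min\{i,j\}$ and $x_l=c_l$ for all $l<n$.}
\end{equation}
If $i=h$ then $\kappa_i=-2T$. Otherwise $\kappa_i$ tends to $\frac34$ for the
middle connecting edge and to $\frac{11}4$ for the outer ones. Hence
\begin{equation}\label{eq:kappa}
 \kappa_n=O(1)\quad(n<i),\qquad
 \kappa_i=\tfrac34+\tfrac12c_i^2+o(1)\quad\text{if }i<h.
\end{equation}

\subsection{Classes and tails}
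Divide the words of depth at least two into $240$ \emph{classes}, according to
the depth modulo $30$ and the last three signs. On each class we use the space
\[
 \Psi=\operatorname{span}\{1,\ \eps^{4j},\ \eps^{8j},\ \eps^{10j},\ j\eps^{10j}\}
\]
of functions of the depth $j$. Call a function on the class, depending on the
edge and on $\eps$, \emph{admissible} if it has the form \eqref{eq:cert} with
$\delta_\nu=o(1)$ and with $O(h)$ functions $g_\nu$ that are independent of the
edge. They may depend on $\eps$. A sum of three admissible functions is admissible.

It suffices to prove that $\ell$ is admissible on every class. Indeed, extend all
functions by zero outside their classes, and handle the six words of depth at
most one by adding their indicators to the sum of the spaces $\Psi$. The result
has dimension at most $1206$. There are finitely many edges, so a sufficiently
small $\eps$ makes every $|\delta_\nu|$ at most $\delta$.

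Fix a nonempty class. Let $\cD$ be its set of depths and $\tau$ its last sign.
The \emph{window} of $M\in\cD$ is $\{M-2,M-1,M\}$. A level is \emph{special} if
it lies in a window, and \emph{ordinary} otherwise. For $l$ in the window of $M$,
let $\chi_l$ be the sign at level $l$ shared by the words of depth $M$ in the
class; thus $\chi_M=\tau$. For ordinary $l$ put $\chi_l=1$. For any integer $M$,
write $y_M=\eps^{4(j-M)}$, a function of $j$.

The errors in our first approximation will be multiples of the following
functions of $j\in\cD$, which we call the \emph{tails of level $l$}:
\[
 T\alpha^{j-l}[j\ge l+3];\qquad\text{also }\ Ty_M^3[j>M]\ \text{ and }\
 Ty_M^4[j>M]\ \text{ if $l$ is in the window of $M$.}
\]
Tails are set to zero outside $\cD$. Every tail $\xi$ of level $l$ satisfies
\begin{equation}\label{eq:tail}
 \xi(j)=0\quad(j<l+3),\qquad 0\le\sqrt{w_l}\,\xi(j)\le\eps^3\sqrt{w_j}.
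\end{equation}
This follows from $19n-19\ge10n+3$ for $n\ge3$, and from
$12n-19\ge10(n+2)+3$ for $n\ge30$.

Now fix an edge, with digits $c_0,\ldots,c_i$. Define a sign sequence $x^*$ by
$x^*_l=c_l$ for $l<i$ and $x^*_l=\chi_l$ for $l\ge i$. Define a reference depth
$J$ and a reference vector $z$, padded with zeros, by
\[
 \begin{cases}
 J=M,\quad z=(x^*_0,\ldots,x^*_M),&\text{if $i$ lies in the window of $M$},\\
 J=i,\quad\ \ z=(c_0,\ldots,c_{i-1}),&\text{if $i$ is ordinary}.
 \end{cases}
\]
Thus $i\le J\le i+2$, and $J\in\cD$ exactly when $i$ is special. For $j\in\cD$,
\begin{equation}\label{eq:spacing}
 j<J\ \Longrightarrow\ j<i,\qquad j>J\ \Longrightarrow\ j\ge J+3.
\end{equation}
For $j\in\cD$, the \emph{test word} of depth $j$ is
$x^j=(x^*_0,\ldots,x^*_{j-1},\tau)$. It is a truncation of $x^*$ when $j\ge J$,
and $x^J=z$ when $J\in\cD$.

Let $\cX$ consist of the class together with the test words. Write $F\equiv F'$
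if $F-F'$ depends only on the depth on $\cX$. For example, $x_l^2\equiv0$.
Every word of $\cX$ ends in $\tau$, so expanding $Q$ about $z$ in
\eqref{eq:coords} gives
\begin{equation}\label{eq:expand}
 \ell\equiv Q(x-z)-\sum_lw_l\lambda_lx_l+(T-1)\tau\sum_{l<j}w_l\alpha^{j-l}x_l,
\end{equation}
where
\[
 \lambda_l=\eps^{-l}\Bigl(\theta_0-\sum_{l'<l}\eps^{l'}z_{l'}\Bigr)-u_l(z).
\]
Since $\theta_0=\sum_{l\le i}\eps^lc_l$ and $z_l=c_l$ for $l<i$, we have
$\lambda_l=c_l+o(1)$ for $l\le i$ and $\lambda_l=O(\eps^{i-l})$ for $l>i$.
As $z_l=0$ for $l>J$, we also have
\begin{equation}\label{eq:Lambda}
 \sum_{l>J}w_l\lambda_lx_l=\Lambda w_Ju_J(x),\qquad
 \Lambda=\eps^{-J}\Bigl(\theta_0-\sum_l\eps^lz_l\Bigr)=O(\eps^{-2}).
\end{equation}

\subsection{Removing the dependence on the signs}
We switch off a level at one depth by means of the quartic
\begin{equation}\label{eq:phi}
 \phi(y)=1-4y^3+3y^4=(1-y^2)^2+2(y-y^2)^2.
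\end{equation}
It vanishes at $y=1$, equals $1+O(y^3)$ near zero, and grows only like $y^4$.
The last two properties keep its effect small at both larger and smaller depths.

Put $\eta_l=\lambda_l-\eps^2z_l$ for $l\le J$, and $\eta_l=0$ for $l>J$. Factor
$\eta_l=a_l\zeta_l$ by taking
\[
 (a_l,\zeta_l)=(c_l\eta_l,\,c_l)\quad(l<i),\qquad
 (a_l,\zeta_l)=(1,\,\eta_l)\quad(l\ge i).
\]
For $l$ in the window of $M$, put $b_l=a_l+\chi_l\tau(T-1)\alpha^{M-l}$ if $l<M$,
and $b_M=T$. Define
\[
 H_l=\begin{cases}
 \frac12w_la_l(x_l-\zeta_l)^2,&l\text{ ordinary},\\[3pt]
 \frac12w_l\bigl(a_l\phi(y_M)(x_l-\zeta_l)^2+b_ly_M^4(x_l-z_l)^2\bigr),
 &l\text{ in the window of }M.
 \end{cases}
\]
Below, $\sum_{l,\xi}$ runs over all levels $l$ and all tails $\xi$ of level $l$.

\begin{lemma}\label{lem:main-terms}
The function $\sum_lH_l$ is admissible, and there are numbers
$\beta_{l\xi}=O(1)$ such that
\begin{equation}\label{eq:error}
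 \ell-\sum_lH_l\equiv Q(x-z)-\Lambda w_Ju_J(x)-\eps^2\sum_lw_lz_lx_l
 +\sum_{l,\xi}\beta_{l\xi}\,w_l\,\xi(j)\,x_l.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:phi}, each $H_l$ is a weighted sum of at most three squares
$(x_l\psi-\zeta\psi)^2$. Here $\psi\in\Psi$ is independent of the edge and
$\zeta$ is a number. We have $a_l\to1$, $b_{M-2}\to1$,
$b_{M-1}\to1+\frac34\chi_{M-1}\tau>0$, and $b_M=T$. So each weight is $1+o(1)$
times a positive number independent of the edge. Absorbing the square root of
that number into $\psi$ proves admissibility.

By \eqref{eq:expand} and \eqref{eq:Lambda}, it remains to show for each $l$ that
\begin{equation}\label{eq:match}
 H_l\equiv w_l\bigl(-\eta_l+(T-1)\tau\alpha^{j-l}[l<j]\bigr)x_l
\end{equation}
up to bounded multiples of the functions $w_l\xi(j)x_l$. If $l$ is ordinary, then
$H_l\equiv-w_l\eta_lx_l$. In this case $l<j\in\cD$ forces $j\ge l+3$, so the
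other term comes from a tail.

If $l$ is in the window of $M$, then
$H_l\equiv-w_l(\eta_l\phi(y_M)+b_lz_ly_M^4)x_l$. At depths $j<M$ we have $x_l=0$.
At depths $j>M$ the discrepancy is a combination of the three tails, with bounded
coefficients because $\eta_l,b_l=O(T)$. At depth $M$ the tails vanish, and $x_l$
is constant on $\cX$ unless $l<\min\{i,M\}$ and $c_l=-\chi_l$. In that case
$z_l=c_l$, and
\[
 -b_lz_l=-\eta_l+(T-1)\tau\alpha^{M-l},
\]
which is the coefficient required by \eqref{eq:match}.
\end{proof}

To absorb the right side of \eqref{eq:error}, consider the functions
\[
 \eps\sqrt{w_l}\,[x_l=\pm1],\qquad \eps\sqrt{w_l}\,[j>l],\qquad
 \eps^{-2}\sqrt{w_l}\,\xi(j)\,[x_l=\pm1],
\]
for all levels, both signs, and all tails of each level. There are at most
$9(h+1)$ of them. Subtract from each its value at $(x,j)=(z,J)$. Call the results
$I_l^\pm$, $Y_l$, and $Z^\pm_{l\xi}$, and collect them in a vector
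$\Gamma=\Gamma(x)$. By \eqref{eq:tail}, the functions of the third kind are at
most $\eps\sqrt{w_j}$ before the subtraction.

\begin{lemma}\label{lem:correction}
There is an admissible function $K$, given by a quadratic form in $\Gamma$ with
coefficients $O(1)$, such that $\ell-\sum_lH_l\equiv K$.
\end{lemma}
\begin{proof}
\emph{The squared norm.}
Before the subtraction, the sum of the squares of the listed functions depends
only on the depth. For a sign $e$ we have $[x_l=e]=\frac12(x_l^2+ex_l)$.
Expanding the cross terms therefore gives
\begin{equation}\label{eq:norm}
 \|\Gamma\|^2\equiv-\eps^2\sum_lw_lz_lx_l
 -\sum_{l,\xi}\eps^{-4}\xi(J)z_l\,w_l\,\xi(j)\,x_l.
\end{equation}
The numbers $\eps^{-4}\xi(J)$ are bounded, since \eqref{eq:tail} gives
$\xi\le\eps^{33}$.

\emph{Small products.}
Put $X_l=I_l^+-I_l^-=\eps\sqrt{w_l}(x_l-z_l)$ and
\[
 U_l=\sum_{l'>l}\eps^{9(l'-l-1)}X_{l'}=\eps^{-8}\sqrt{w_l}\,u_l(x-z).
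\]
Since $u_J(z)=0$, and $u_J(x)=0$ unless $j>J$, we obtain
\[
 Q(x-z)=\eps^7\sum_lX_lU_l,\qquad w_Ju_J(x)=\eps^7\,Y_JU_J.
\]
For each $l$ choose a sign $e\ne z_l$. Nothing was subtracted in forming $I_l^e$
and $Z^e_{l\xi}$, so
\[
 w_l\,\xi(j)\,x_l\equiv2e\eps\,I_l^eZ^e_{l\xi}.
\]
Compare \eqref{eq:error} with \eqref{eq:norm}, and recall that
$\Lambda=O(\eps^{-2})$. We conclude that
\[
 \ell-\sum_lH_l\equiv K:=\|\Gamma\|^2+\sum_{n=1}^L\epsilon_nA_nB_n,
 \qquad \epsilon_n=O(\eps).
\]
Here $(A_n,B_n)$ runs through all pairs $(X_l,U_l)$, $(Y_l,U_l)$, and
$(I_l^\pm,Z_{l\xi}^\pm)$, so $L\le8(h+1)$. As linear forms in $\Gamma$, the $A_n$
and $B_n$ are independent of the edge and have norm at most two.

\emph{Admissibility.}
With $\rho=1/(32L)$, write
\[
 K=\Bigl(\|\Gamma\|^2-\rho\sum_{n,\pm}(A_n\pm B_n)^2\Bigr)
 +\sum_{n,\pm}\Bigl(\rho\pm\frac{\epsilon_n}4\Bigr)(A_n\pm B_n)^2.
\]
The first form is PSD and independent of the edge, so it is a sum of at most
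$9(h+1)$ squares of fixed linear forms in $\Gamma$. The other weights are
$\rho(1+o(1))$. A fixed linear form in $\Gamma$ is a function independent of the
edge minus a constant, and constants belong to $\Psi$.
\end{proof}

\subsection{The remainder}
On $\cX$, the function $D=\ell-\sum_lH_l-K$ depends only on the depth. We can
therefore compute it at the test words, where most terms vanish. For $j\in\cD$
with $j>J$, put $\Delta_j=\sqrt{w_i\omega_j}$. By \eqref{eq:spacing} we have
$\omega_j\le\eps^{41}w_i$, so
\begin{equation}\label{eq:Delta}
 \omega_j\le\eps^{20}\Delta_j,\qquad \sqrt{w_iw_j}=o(\Delta_j),\qquad
 \Delta_j=o(w_i).
\end{equation}

\begin{lemma}\label{lem:remainder}
There is a number $\bar D=(\frac14+o(1))w_i$ such that, for $j\in\cD$,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $D(j)=(1+o(1))\,\omega_j$ if $j<J$;
\item $0\le D(j)=O(\omega_i)$ if $j=J$;
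\item $D(j)=\bar D+o(\Delta_j)$ if $j>J$.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $\zeta_l$ are bounded except possibly at the special levels
$i<l\le J$. There $\zeta_l=O(\eps^{-2})$ and $w_l\zeta_l^2=o(w_i)$. In particular,
$w_l(1+\zeta_l^2+b_l)=O(w_{M-2})$ for every $l$ in the window of $M$.

\emph{Depths below $J$.}
Here $j<i$, so \eqref{eq:rescale} and \eqref{eq:kappa} give
\[
 \ell(x^j)=w_j\ell_j(p_\tau)=\omega_j\bigl(2-\tau c_j+o(1)\bigr).
\]
At $x^j$ we have $H_l=0$ for $l<j$, and
$H_j=\frac12\omega_j(\tau-c_j)^2=\omega_j(1-\tau c_j)$. An ordinary level $l>j$
contributes $O(w_l)$. A special level $l>j$ lies in the window of some
$M\ge j+30$ and contributes
\[
 O(w_{M-2}\,y_M^4)=O\bigl(w_j\eps^{4(M-j)-40}\bigr)=o(w_j).
\]
Finally, $I_l^\pm$ and $Y_l$ vanish at $x^j$ for $l<j$. Hence
$\Gamma(x^j)=O(\eps\sqrt{w_j})$ and $K(x^j)=o(w_j)$. This proves (i).

\emph{Depth $J$.}
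The test word is $z$, so $\Gamma$ and $K$ vanish. Every $H_l$ vanishes as well:
we have $\zeta_l=z_l$ for $l<i$ and for $l>J$, while $\phi(y_J)=\phi(1)=0$ takes
care of $i\le l\le J$. Thus $D(J)=\ell(z)$. This is nonnegative because $z$ is a
point of the chain, and it is $O(Tw_i)$ by \eqref{eq:rescale}.

\emph{Depths above $J$.}
If there are none, take $\bar D=w_i/4$. Otherwise $i<h$. Put $j'=\max\cD$ and
$\bar D=D(j')$. For $j>J$ we compare the three parts of $D$ at $x^j$ and $x^{j'}$.

The linear parts of $S_\pm$ have norm $O(\alpha)$, and $\ell_i$ has bounded
gradient. By \eqref{eq:rescale} and \eqref{eq:tail},
\[
 \ell(x^j)-\ell(x^{j'})=O(w_iT\alpha^{j-i})=O(\eps^3\sqrt{w_iw_j}).
\]
At both words $\Gamma=O(\eps\sqrt{w_i})$, because $I_l^\pm$ and $Y_l$ vanish for
$l<i$. Also $\Gamma(x^j)-\Gamma(x^{j'})=O(\eps\sqrt{w_j})$. Hence
$K(x^j)-K(x^{j'})=O(\eps^2\sqrt{w_iw_j})$.

For $l<i$ we have $H_l(x^j)=0$. For $l\ge i$ we claim that
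\begin{equation}\label{eq:Hdeep}
 H_l(x^j)=\tfrac12w_l(x^*_l-\eta_l)^2+o(\Delta_j).
\end{equation}
There are four cases. If $l>j$, then $H_l(x^j)=0$ and $\eta_l=0$, so the error is
at most $w_j$. If $l\le j$ is ordinary, there is no error. If $l$ is in the window
of $j$, then $l>J$, so $\eta_l=z_l=0$ and the error is
$\frac12w_l(b_l-1)=O(\eps^{-2}\omega_j)$. If $l$ is in the window of some $M<j$,
the error is $O(w_lTy_M^3)=O(\eps^3\sqrt{w_iw_j})$ by \eqref{eq:tail}. In each
case \eqref{eq:Delta} gives \eqref{eq:Hdeep}. Since $\Delta_{j'}\le\Delta_j$,
these comparisons prove (iii).

It remains to evaluate $\bar D$. The word $(x_i^*,\ldots,x^*_{j'})$ has depth at
least three, so it labels a point $(x_i^*,0)+O(\alpha)$. We have $K(x^{j'})=o(w_i)$,
and \eqref{eq:Hdeep} is $o(w_i)$ for $l>i$. Using $\eta_i=c_i+o(1)$,
\eqref{eq:rescale}, and \eqref{eq:kappa}, we get
\[
 \bar D/w_i=\kappa_i-c_ix_i^*-\tfrac12(x^*_i-c_i)^2+o(1)
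 =\kappa_i-\tfrac12-\tfrac12c_i^2+o(1)=\tfrac14+o(1).\qedhere
\]
\end{proof}

Indicators of different depths have disjoint supports. This lets us correct the
value at each depth separately, by moving the center of one square.

\begin{lemma}\label{lem:depth}
The function $D$ is admissible.
\end{lemma}
\begin{proof}
Set $D(J)=0$ if $J\notin\cD$. Put $\psi=\sqrt{\omega_j/2}\in\Psi$, $y=y_J$, and
$\rho=h^{-3}$. For $M\in\cD$ define $g_M=[j=M]\,\psi$, which is independent of
the edge, and
\[
 \psi_M=\begin{cases}
 \gamma_M\,(j-J)\,\psi,&M<J,\\
 \psi,&M=J,\\
 \gamma_M\sqrt{\bar D}\,(1-y^2),&M>J.
 \end{cases}
\]
These functions belong to $\Psi$; the numbers $\gamma_M$ will be chosen below. Let
\[
 \Sigma=\psi^2+\rho(j-J)^2\psi^2+\bar D\phi(y)+D(J)y^4,\qquad
 \sigma=\Sigma-\sum_M\psi_M^2.
\]
By \eqref{eq:phi}, $\sigma$ is a sum of squares from $\Psi$ provided that
\begin{equation}\label{eq:budget}
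 \sum_{M<J}\gamma_M^2\le\rho,\qquad \sum_{M>J}\gamma_M^2\le1.
\end{equation}
At a depth $j\in\cD$ we have
\begin{equation}\label{eq:depth}
 \sum_M(g_M-\psi_M)^2+\sigma=\psi^2+\Sigma-2\psi\,\psi_j.
\end{equation}
For $j=J$ this equals $D(J)$. For $j\ne J$ it is a nonconstant affine function of
$\gamma_j$ alone, and we choose $\gamma_j$ to make it equal to $D(j)$. Only
\eqref{eq:budget} needs checking.

Let $j<J$. Then $w_iy^4/w_j=\eps^{20(i-j)-16(J-j)}$ tends to zero, because either
$J=i$, or $J\le i+2$ and $J-j\ge30$. Thus $\bar D\phi(y)+D(J)y^4=o(\omega_j)$,
and \eqref{eq:depth} equals
\[
 \omega_j\bigl(1+\tfrac12\rho(j-J)^2+o(1)-\gamma_j(j-J)\bigr).
\]
Lemma~\ref{lem:remainder}(i) gives $\gamma_j=\frac12\rho(j-J)+o(1)$. The first sum
in \eqref{eq:budget} is therefore at most $\frac14\rho^2h^3+o(1)<\rho$.

Let $j>J$. If $J\notin\cD$, then $J=i$ and
$\bar D(\phi(y)-1)=O(w_i\eps^{12(j-i)})=o(\sqrt{w_iw_j})$. If $J\in\cD$, then
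$Ty^3$ is the value of a tail of level $i$, so
$\bar D(\phi(y)-1)+D(J)y^4=o(\sqrt{w_iw_j})$ by \eqref{eq:tail}. In both cases
\eqref{eq:Delta} shows that \eqref{eq:depth} equals
\[
 \bar D+o(\Delta_j)-\gamma_j\bigl(2^{-1/2}+o(1)\bigr)\Delta_j.
\]
Lemma~\ref{lem:remainder}(iii) gives $\gamma_j=o(1)$, which verifies the second
inequality in \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
On each class, $\ell=\sum_lH_l+K+D$ holds exactly. The three summands are
admissible by Lemmas~\ref{lem:main-terms}, \ref{lem:correction}, and
\ref{lem:depth}. As observed when the classes were introduced, this suffices.
\end{proof}

\section{Applications}\label{sec:applications}
\subsection{Polarity and the number of squares}
By \cite[Proposition 2.5]{Bhardwaj}, a polytope with a size-$r$ semidefinite lift
has SOS dimension at most $\binom{r+1}2$. Since polarity preserves $\xcPSD$,
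\begin{equation}\label{eq:polar}
 \sosc(P^\circ)\le\binom{\sosc(P)+1}2.
\end{equation}
The exponent two cannot be lowered.

\begin{corollary}\label{cor:polar}
The largest number of facets of a polytope of SOS dimension at most $r$ is
$F_r=2^{r^{2-o(1)}}$. If $P_r$ attains it, then the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $\sosc(P_r^\circ)=r^{2-o(1)}$.
\item In any space of dimension $r^{1+o(1)}$ that certifies all facets of $P_r$,
all but $\sqrt{F_r}$ of the facet slacks need $r^{1-o(1)}$ squares.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} with $k=1$ and $d=r$ gives
$\log F_r\ge r^22^{-C\sqrt{\log r}}$, and Lemma~\ref{lem:count} gives
$F_r\le3^{r^2}$. The polar has $F_r$ vertices, so its SOS dimension is at least
$\log_3F_r$. Together with \eqref{eq:polar}, this proves (i).

For (ii), let the space have dimension $r'$, and choose for each facet a
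representation with the fewest squares. A representation with at most $a$ squares
gives a facet factor of rank at most $a$. By Lemma~\ref{lem:count}, at most
$3^{r'a}$ facets have one. Take $a=\lfloor\log_3F_r/(2r')\rfloor$.
\end{proof}

\subsection{The cost of a rank restriction}
The bound $r_k(P)\ge(\log_3N)/k$, for a polytope with $N$ vertices, leaves room for
a saving proportional to $k$. A single polygon realizes almost all of it for
every $k$ in the relevant range.

\begin{corollary}\label{cor:polygon}
For every $h\ge2$ there is a polygon $P$ with $N=2^{h+2}-1$ vertices such that
\[
 \frac{\log_3N}k\le r_k(P)\le\frac{\log N}k\,2^{O(\sqrt{\log2k})}
 \qquad\text{for all }1\le k\le\sqrt h,
\]
with an absolute implied constant.
\end{corollary}
\begin{proof}
Take the chain $V$ of Theorem~\ref{thm:chain} with $\delta=1/h$, and let
$P=P(V,1)$. Its vertices are the $2^{h+2}-2$ points of the chain and $v_\infty$.
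Given $k$, put $n=\lceil sh/k\rceil$. Lemma~\ref{lem:rs}(i) provides an
$(R,k,n)$-graph with $R=\max\{5k,\lceil n2^{C_1\sqrt{\log2k}}\rceil\}$.
Proposition~\ref{prop:share} gives $r_k(P)\le R+ks+3$, and $k\le h/k$. The lower
bound is Lemma~\ref{lem:count}.
\end{proof}

\section{Open problems}\label{sec:open}
Theorem~\ref{thm:main} fixes the exponents in every range of the parameters, but
gives the exact order of $\log\Phi$ only when $kd\le r^{c/\log\log r}$.
\begin{enumerate}[label=\textbf{Q\arabic*.},leftmargin=2.5em,itemsep=5pt]
\item \emph{The subpolynomial loss.} Can a polytope of SOS dimension $r$ have
$2^{\Omega(r^2)}$ facets? Better graphs alone cannot achieve this through our
construction, since an $(R,q,n)$-graph with $q\le R$ has $qn=o(R^2)$ \cite{RS}.
\item \emph{Restrictions on both sides.} How many facets are possible if, in
addition, the facet factors have rank at most $a$? Lemma~\ref{lem:count} gives the
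upper bound $3^{r\min\{a,kd\}}$. Our construction does not control these ranks.
\item \emph{The polar permutahedron.} We have $\sosc(\Pi_n)=\Theta(n\log n)$ by
\cite{Bhardwaj}. In view of Corollary~\ref{cor:polar}, the polar need not behave in
the same way, and its $2^n-2$ vertices give only a linear lower bound. What is the
order of $\sosc(\Pi_n^\circ)$?
\end{enumerate}

\end{document}
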